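\documentclass[twocolumn,journal]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\def\FF{\mathbb{F}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Ker}{Ker}

\begin{document}

\title{A Short Construction of Asymptotically Secure Network Codes for Active Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a fixed linear network over a finite field whose transfer matrix has rank $m_0$. An adversary observes information of rank at most $m_2$ and, depending on this observation, adds noise of rank at most $m_1$. Hayashi and Cai showed that, when $m_1+m_2<m_0$, the rate $m_0-m_1-m_2$ is achievable with perfect secrecy and vanishing error probability, although neither the network nor the attacked edges are known to the sender and the receiver. We give a short, self-contained proof of this theorem by an explicit code. Earlier proofs for this range of parameters first build an auxiliary protocol that delivers a hash key secretly and correctly. We need no such protocol: the key and the hash value are sent uncoded, and the receiver tests the corrupted copies. The proof uses only linear algebra and one count of the roots of a polynomial. The decoder runs in time polynomial in the block-length, but exponential in the network dimensions.
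\end{abstract}

\section{Introduction}
A message sent over a large network is exposed to two dangers. Some edges may be wiretapped, and some may be contaminated. Secure network coding \cite{CY} deals with the former, and network error correction \cite{YC} with the latter. Both occur together when an adversary, Eve, takes over a relay node, for instance in a network of quantum key distribution links. She can then choose her noise according to what she has seen, which is called an active attack.

Let $m_0$ be the rank of the linear channel from the sender, Alice, to the receiver, Bob. Let $m_1$ and $m_2$ bound the ranks of Eve's added noise and of her observation. Hayashi and Cai \cite[Theorem 2]{HC} proved that, if $m_1+m_2<m_0$, a code that knows only these numbers and the input and output dimensions attains the rate $m_0-m_1-m_2$, with no leakage and with vanishing error probability under active attacks.

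This theorem rests on a series of studies. The paper \cite{Jaggi} constructed a code of rate $m_0-m_1$ that needs a small secret side channel to carry a hash key and a hash value. The paper \cite{JL} proposed a way to realize this channel inside the network. Yao, Silva, Jaggi, and Langberg \cite{YSJL} found an attack on that proposal and replaced it by a protocol that sends each secret bit as the rank of a matrix, decoded with the reduction of \cite{SKK}. Adding the coset code of \cite{SK}, they obtained the rate $m_0-m_1-m_2$ for an invertible transfer matrix, with secrecy stated for passive observation. Theirs is the simplest earlier argument we know that covers all $m_1+m_2<m_0$. The proof in \cite{HC} quotes the secret transmission protocol, reproves the side-channel code, and obtains secrecy from privacy amplification and the reduction theorem of \cite{HOKC}. The paper \cite{LBJZ} uses random subspace codes against an overwriting adversary, under a condition that becomes $2m_1+m_2<m_0$ when the wiretapped and the contaminated edges are disjoint.

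The aim of this paper is to prove the theorem of Hayashi and Cai without any side channel, real or simulated. We write the message as a matrix $M$. Alice sends a coset encoding of $M$ and a one-time pad $N$, followed by a random matrix $R$ and the hash value $RM+N$, both uncoded. Bob tries every possible linear filter for removing the noise. Two observations make this work. First, the network multiplies from the left and $M$ multiplies from the right, so the hash can be checked on what Bob receives, without recovering $R$. Second, every filter, correct or not, retains at least $m_0-m_1>m_2$ dimensions of $R$. Thus every check involves a part of $R$ that Eve has not seen.

The individual tools are known. The coset code is that of Silva and Kschischang \cite{SK}, based on Gabidulin codes \cite{Gab}. Checking a matrix by a random product is due to Freivalds \cite{Fre}, and padding a hash value to Wegman and Carter \cite{WC}. Pruning a list of messages by authentication appears in \cite{Lan,GS,WS}. Closest to our use of the key is pairwise hashing \cite{JLHE,ZKBJS}, in which keys travel with the data over parallel links; the recent paper \cite{SL} adds a one-time pad to make that method perfectly secret. These schemes compare individual links and rely on the links not being mixed. Our contribution is a check that works under unknown linear mixing, and the short proof that it gives.

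The rest of the paper proceeds as follows. Section \ref{S2} describes the model. Section \ref{S3} contains the theorem and its complete proof. Section \ref{S4} treats secrecy and robustness separately, Section \ref{S5} treats multicast, and Section \ref{S6} concludes.

\section{Model in finite-length setting}\label{S2}
We use the wiretap and addition model of \cite{HC,HOKC} over an arbitrary finite field $\FF_q$. In $l$ uses of the network, Alice inputs $X\in\FF_q^{m_3\times l}$ and Eve injects $Z\in\FF_q^{m_5\times l}$. Bob and Eve receive
\begin{align}
Y_B&=K_BX+H_BZ\in\FF_q^{m_4\times l},\label{YB}\\
Y_E&=K_EX+H_EZ\in\FF_q^{m_6\times l},\label{YE}
\end{align}
respectively. The matrices $\bm K=(K_B,K_E)$ and $\bm H=(H_B,H_E)$ have entries in $\FF_q$, stay fixed during the $l$ uses, and satisfy
\begin{align}
\rank K_B\ge m_0,\quad \rank H_B\le m_1,\quad \rank K_E\le m_2.\label{ranks}
\end{align}
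Eve knows these matrices and the code. Alice and Bob know only $q$ and $m_0,\ldots,m_4$, where $m_0\le\min\{m_3,m_4\}$, and they share no randomness. The dimensions $m_5$ and $m_6$ are arbitrary.

Eve's strategy is a function $\alpha$ with $Z=\alpha(Y_E)$. As in \cite{HC}, it is subject to the \emph{uniqueness condition} \cite[Definition 3]{HOKC}: for every input $x$, the equation $y=K_Ex+H_E\alpha(y)$ has exactly one solution $y$. This condition says that the attack has a well-defined outcome, and causal strategies satisfy it. Since the equation involves $x$ only through $K_Ex$,
\begin{align}
Y_E\text{ and }Z\text{ are functions of }K_EX.\label{view}
\end{align}
This observation from \cite{HOKC} is the only property of $\alpha$ that we use. In particular, $Z$ may depend on the observations in all $l$ uses. A randomized strategy is covered by fixing Eve's private randomness.

A code $\Phi$ consists of an encoder, which maps the message $M$ and Alice's private randomness to $X$, and a decoder, which maps $Y_B$ to an estimate of $M$. We write $P_e[\Phi,\bm K,\bm H,\alpha]$ for the decoding error probability, maximized over the messages. The leaked information is $I(M;Y_E)[\Phi,\bm K,\bm H,\alpha]$. It equals $I(M;Y_E,Z)$ because $Z=\alpha(Y_E)$.

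\section{Asymptotic code with secrecy and robustness}\label{S3}
The following is Theorem 2 of \cite{HC}, stated for the maximal error probability and for any distribution of the message.

\begin{theorem}\label{T1}
Assume $m_1+m_2<m_0$. There are codes $\Phi_n$ over $\FF_q$, with block-lengths $l_n$ and message sets $\FF_q^{k_n}$, such that
\begin{align}
&\lim_{n\to\infty}\frac{k_n}{l_n}=m_0-m_1-m_2,\label{rate}\\
&\lim_{n\to\infty}\ \sup_{\bm K,\bm H,\alpha}P_e[\Phi_n,\bm K,\bm H,\alpha]=0,\label{robust}\\
&\sup_{\bm K,\bm H,\alpha}I(M;Y_E)[\Phi_n,\bm K,\bm H,\alpha]=0\quad\text{for all }n.\label{secret}
\end{align}
The suprema range over all $m_5,m_6$, all $\bm K,\bm H$ satisfying \eqref{ranks}, and all $\alpha$ satisfying the uniqueness condition.
\end{theorem}

We prepare some notation and one standard lemma. Put
\begin{align*}
d:=m_0-m_1,\qquad r:=d-m_2\ge1.
\end{align*}
Take an integer $t\ge m_3$ and let $F:=\FF_{q^t}$. By fixing a basis of $F$ over $\FF_q$, we regard $t$ consecutive uses of the network as one use over $F$. Since $K_B,K_E,H_B,H_E$ have entries in $\FF_q$, the relations \eqref{YB} and \eqref{YE} hold over $F$ with the same matrices, whose ranks are unchanged.

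Choose $g_1,\ldots,g_{m_3}\in F$ linearly independent over $\FF_q$, and define $G\in F^{m_3\times d}$ by $G_{i,a}:=g_i^{q^{a-1}}$. This matrix generates a Gabidulin code \cite{Gab}.

\begin{lemma}\label{L1}
Let $A$ be a matrix over $\FF_q$ with $m_3$ columns, and let $j\le\min\{\rank A,d\}$. Then the first $j$ columns of $AG$ are linearly independent over $F$.
\end{lemma}

\begin{proof}
Suppose that the combination of these columns with coefficients $\beta_1,\ldots,\beta_j\in F$ is zero. The polynomial $p(T):=\sum_{a=1}^j\beta_aT^{q^{a-1}}$ defines an $\FF_q$-linear map on $F$. Hence $p(\sum_iv_ig_i)=\sum_iv_ip(g_i)=0$ for every $v$ in the $\FF_q$-row space of $A$. This gives at least $q^j$ distinct roots, while $\deg p\le q^{j-1}$. So $p=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]\mbox{}\par
\noindent{\bf Step (1): Code construction.}
Fix $n\ge1$. The message is a matrix $M\in F^{n\times rn}$. Alice draws
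\begin{align*}
R\in F^{m_3\times n},\quad N\in F^{m_3\times rn},\quad L\in F^{m_2\times n(n+m_3)}
\end{align*}
uniformly, and independently of each other and of $M$. She arranges the entries of $M$ and $N$, in a fixed order, into a matrix $S\in F^{r\times n(n+m_3)}$. Her codeword is $X=[X_1~X_2~X_3]$, where
\begin{align}
X_1:=G\begin{bmatrix}L\\S\end{bmatrix},\quad X_2:=R,\quad X_3:=RM+N.\label{enc}
\end{align}
We split $Y_B=[Y_1~Y_2~Y_3]$ and $Z=[Z_1~Z_2~Z_3]$ in the same way.

A \emph{guess} is a pair of matrices $P\in\FF_q^{(m_4-m_1)\times m_4}$ and $A\in\FF_q^{(m_4-m_1)\times m_3}$ with $\dim\Ker P=m_1$ and $\rank A\ge d$. There are at most $q^c$ guesses, where
\begin{align*}
c:=(m_4-m_1)(m_3+m_4)
\end{align*}
depends on neither $n$ nor $t$. A guess \emph{accepts} a message $M'$ if $PY_B=AX'$ for some codeword $X'$ of $M'$. If exactly one message is accepted by at least one guess, Bob outputs it. Otherwise he outputs the zero message.

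\smallskip
\noindent{\bf Step (2): Secrecy.}
Let $V$ be the column space of $K_E$ over $F$. By Lemma \ref{L1} with $j=\rank K_E\le m_2$, the first $m_2$ columns of $K_EG$ span $V$. These are the columns that multiply $L$, and the other columns also lie in $V$. Hence, for every value of $(M,N,R)$, the columns of $K_EX_1$ are independent and uniform on $V$. Also, for every value of $M$, the pair $(X_2,X_3)=(R,RM+N)$ is uniform. Therefore $(K_EX_1,X_2,X_3)$ is independent of $M$. It determines $K_EX$, so \eqref{view} gives \eqref{secret}.

\smallskip
\noindent{\bf Step (3): Robustness.}
Every $P$ with $\dim\Ker P=m_1$ satisfies
\begin{align}
\rank PK_B\ge m_0-m_1=d>m_2.\label{key}
\end{align}
Choose such a $P$ whose kernel contains the image of $H_B$. Then $(P,PK_B)$ is a guess and $PY_B=PK_BX$. So the true message is always accepted.

Now fix any guess $(P,A)$. We show that it accepts a wrong message with probability at most $q^{-t}$. Condition on the values of $M$, $L$, $N$, and $K_ER$. Then $R$ is uniform on a coset of the $F$-linear space
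\begin{align*}
\mathcal D:=\{D\in F^{m_3\times n}\mid K_ED=0\}.
\end{align*}
The matrices $X_1$ and $K_EX_3=(K_ER)M+K_EN$ are fixed. Hence $K_EX$ is fixed, and by \eqref{view} so are $Z$ and $Y_1$.

By Lemma \ref{L1}, $AG$ is injective. Thus the first block of the equation $PY_B=AX'$ has at most one solution $(L',M',N')$, and this solution is also fixed by the conditioning. If there is none, or if $M'=M$, the guess accepts no wrong message. Suppose that $M'\ne M$. Acceptance requires $PY_2=AR'$ and $PY_3=A(R'M'+N')$ for some $R'$, and hence
\begin{align}
P(Y_3-Y_2M')=AN'.\label{test}
\end{align}
Substituting \eqref{YB} and \eqref{enc}, we rewrite \eqref{test} as
\begin{align}
&PK_BR(M-M')\nonumber\\
&\quad=AN'-PK_BN-PH_B(Z_3-Z_2M').\label{lin}
\end{align}
The right-hand side is fixed.

By \eqref{key}, $\Ker K_E$ has larger dimension than $\Ker PK_B$. So there is a vector $w$ with $K_Ew=0$ and $PK_Bw\neq0$. There is also a row vector $u$ with $u(M-M')\ne0$. Then $wu\in\mathcal D$, and $(PK_Bw)\,u(M-M')\neq0$. Thus the $F$-linear map $D\mapsto PK_BD(M-M')$ is nonzero on $\mathcal D$, and \eqref{lin} holds with probability at most $1/|F|=q^{-t}$.

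Averaging over $L$, $N$, and $K_ER$, and summing over the guesses, we obtain
\begin{align}
P_e[\Phi_n,\bm K,\bm H,\alpha]\le q^{c-t}.\label{err}
\end{align}

\smallskip
\noindent{\bf Step (4): Rate.}
Counted over $\FF_q$, the message length and the block-length are
\begin{align}
k_n=trn^2,\qquad l_n=tn(n+m_3+r+1).\label{len}
\end{align}
Set $t:=n+m_3$. Then \eqref{len} gives \eqref{rate}, and \eqref{err} gives \eqref{robust}.
\end{proof}

\begin{remark}[Finite block-length]
The formulas \eqref{err} and \eqref{len} hold for all $n\ge1$ and $t\ge m_3$, and the rate does not depend on $t$. Fixing $n$ and increasing $t$, we see that below the rate $m_0-m_1-m_2$ the error probability can be made exponentially small in the block-length, still with perfect secrecy.
\end{remark}

\begin{remark}[Decoding cost]
For each guess, Bob solves one linear system for $(L',M',N')$, checks that $PY_2=AR'$ is solvable, and checks \eqref{test}. For fixed $q$, $m_3$, and $m_4$, this takes time polynomial in the block-length. However, the number of guesses is exponential in the network dimensions. Theorem \ref{T1}, like \cite[Theorem 2]{HC}, makes no claim on complexity. The decoder of \cite{YSJL} is polynomial in these dimensions too, and is preferable in that respect.
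\end{remark}

\begin{remark}[Imitation of Alice]
When $m_1\ge d$, Eve can inject a whole codeword of her own. This is the attack by which \cite{YSJL} broke the scheme of \cite{JL}. It would succeed here if Bob were allowed to discard everything except Eve's contribution. The requirement $\dim\Ker P=m_1$ prevents this, because it makes \eqref{key} hold for wrong guesses as well as for the right one.
\end{remark}

\section{Asymptotic code with one requirement}\label{S4}
The same proof gives the two companion results of \cite{HC}. The first, \cite[Proposition 1]{HC}, requires only robustness. In \cite{HC} it is the main input to the proof of Theorem \ref{T1}.

\begin{corollary}\label{C1}
Assume $m_1+m_2<m_0$. There are codes with $k_n/l_n\to m_0-m_1$ that satisfy \eqref{robust}.
\end{corollary}

\begin{proof}
In Step (1), take $r:=d$ and omit $L$. Steps (3) and (4) apply without change, since they do not use the randomness of $L$.
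\end{proof}

The second, \cite[Theorem 3]{HC}, requires secrecy under active attacks, but correct decoding only when Eve injects nothing.

\begin{corollary}\label{C2}
Assume $m_2<m_0$. There are codes with $k_n/l_n\to m_0-m_2$ that satisfy \eqref{secret} with no restriction on $\rank H_B$, and whose error probability for $Z=0$ tends to zero uniformly in $\bm K$.
\end{corollary}

\begin{proof}
Use the code of Theorem \ref{T1} with $m_1=0$. Step (2) does not involve $H_B$. When $Z=0$, Bob's output is the same as for $H_B=0$, so Step (3) applies.
\end{proof}

\section{Application to multicast network}\label{S5}
The encoder \eqref{enc} does not depend on $m_4$. Suppose that there are $b$ receivers, each with its own output dimension and its own matrices $K_B$ and $H_B$, all satisfying \eqref{ranks} with the same $m_0,m_1,m_2$, where $m_1+m_2<m_0$. Then one codeword serves all of them. Secrecy is unchanged, and the probability that some receiver fails is at most the sum of the $b$ bounds \eqref{err}. This recovers the multicast extension in \cite{HC}.

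The application to network quantum key distribution in \cite{HC} uses only the statements of Theorem \ref{T1} and Corollary \ref{C2}. The explicit codes above can therefore be used there as well.

\section{Conclusion}\label{S6}
We have reproved that the rate $m_0-m_1-m_2$ is achievable with perfect secrecy and vanishing error in a fixed linear network under additive active attacks, whenever $m_1+m_2<m_0$. The code is the single formula \eqref{enc}, and its analysis needs no side channel, rank-metric decoding, or privacy amplification. We do not know whether this code can be decoded in time polynomial in the network dimensions.

\end{document}
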